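# Exploration by Betting: Exact Logarithmic Regret with Minimax Adversarial Robustness in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner minimizes losses that it can infer only from feedback symbols. Best-of-both-worlds (BOBW) algorithms for this problem have logarithmic regret in stochastic environments and remain safe against adversaries, but their optimal leading constants have been unknown. We give an algorithm for locally and globally observable games whose adversarial regret is $1+o(1)$ times the minimax regret of the game. Its stochastic regret is at most $(B(\nu)+o(1))\log T$, where $B(\nu)$ is the value of a betting problem determined by the game and the outcome distribution $\nu$. For generic $\nu$ with identifiable gaps, no corruption-robust algorithm has a smaller constant. More generally, if the guarantee under corruption may contain an additive term $T^\gamma$, the optimal constant is exactly $\gamma D(\nu)+(1-\gamma)B(\nu)$, where $D(\nu)$ is the optimal constant without robustness. In particular, the optimal constant for BOBW alone in locally observable games is $(D(\nu)+B(\nu))/2$.

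## 1 Introduction

Partial monitoring (PM) models sequential decisions in which feedback and loss are decoupled. A game $\mathcal G=(\mathcal L,\Phi)$ has a known loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$, with at most $m$ symbols in each row. In round $t$, the environment fixes an outcome $x_t\in[d]$. The learner picks $A_t\in[k]$, loses $\mathcal L_{A_tx_t}$, and sees only $\Phi_{A_tx_t}$. Performance is measured by the pseudo-regret
$$\mathsf{Reg}_T=\max_{b\in[k]}\mathsf{Reg}_T(b),\qquad \mathsf{Reg}_T(b)=\mathbb E\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{bx_t}).$$

Three kinds of environments are standard.

- In *adversarial* environments, $x_t$ may depend on past actions and outcomes. We write $R_T^*$ for the minimax regret.
- In *stochastic* environments, outcomes are i.i.d. from a distribution $\nu$ with a unique optimal action $a^*$ and suboptimality gaps $\Delta_b$.
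- In *corrupted* environments, an adversary sees $x'_t\sim\nu$ and may replace it by $x_t$ before the learner acts. The corruption level $C$ is the expected number of rounds with $x_t\ne x'_t$.

Each of the first two settings has its own benchmark. Nontrivial globally observable games have $R_T^*=\Theta(T^\kappa)$, where $\kappa=1/2$ under local observability and $\kappa=2/3$ otherwise (Bartók et al., 2014; Lattimore and Szepesvári, 2019, 2020). In stochastic environments, Komiyama et al. (2015) proved a lower bound $D(\nu)\log T$ and attained it under regularity conditions.

Tsuchiya et al. (2023) gave the first BOBW algorithms for PM. For non-degenerate locally observable games, the main theorem of Tsuchiya et al. (2024) improves their bounds to
$$\mathcal R=O\Big(\sum_{b\ne a^*}\frac{k^2m^2\log T}{\Delta_b}\Big),\qquad O\big(k^{3/2}m\sqrt{T\log T}\big),\qquad O\big(\mathcal R+\sqrt{C\mathcal R}\big)$$
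in stochastic, adversarial and corrupted environments, respectively. The second bound exceeds $R_T^*$ by an unbounded factor, and the third multiplies $\sqrt C$ by $\sqrt{\log T}$. For the first bound even the right target has been unclear, since $D(\nu)$ need not be attainable by a robust algorithm.

**Table 1.** Leading terms of regret bounds. The last column is the additional regret due to corruption, with factors depending on $(\mathcal G,\nu)$ suppressed. The parameter $\varepsilon$ may be chosen anywhere in $[1/\log T,1]$.

| Games | Reference | Stochastic | Adversarial | Corrupted |
|---|---|---|---|---|
| Both classes | Komiyama et al. (2015) | $D\log T$ | – | – |
| Local | Tsuchiya et al. (2024) | $O(\sum_b k^2m^2\log T/\Delta_b)$ | $O(k^{3/2}m\sqrt{T\log T})$ | $\sqrt{C\log T}$ |
| Global | Tsuchiya and Ito (2024) | $O(c_{\mathcal G}^2\log k\log T/\Delta_{\min}^2)$ | $O((c_{\mathcal G}T)^{2/3}\log^{1/3}k)$ | $(C^2\log(T/C))^{1/3}$ |
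| Both classes | **Theorem 6**, $\gamma=0$ | $B\log T$ | $(1+O(\varepsilon))R_T^*$ | $C^\kappa/\varepsilon$ |
| Both classes | **Theorem 6**, $0<\gamma\le\kappa$ | $(\gamma D+(1-\gamma)B)\log T$ | $(1+O(\varepsilon))R_T^*$ | $T^\gamma+C^\kappa/\varepsilon$ |

**Contributions of this Paper.** We define a constant $B(\nu)$ and attain the last two rows of Table 1 (Theorem 6). With $\gamma=0$ and $\varepsilon=1/\log\log T$, a single algorithm asymptotically improves all three bounds of Tsuchiya et al. (2024). Its adversarial regret is $(1+o(1))R_T^*$, and its corruption term is $O(\sqrt C\log\log T)$. Its stochastic constant satisfies
$$B(\nu)\le\sum_{b\text{ a neighbor of }a^*}\frac{2m^2}{\Delta_b}.$$
With constant $\varepsilon$, the corruption term has the optimal order $C^\kappa$.

We then prove that the stochastic constant $\gamma D+(1-\gamma)B$ cannot be improved (Theorem 10). The ratio $B/D$ can be arbitrarily large (Proposition 5). Hence three goals can have three different optimal constants in a locally observable game:

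- $D$ for stochastic environments alone;
- $(D+B)/2$ for BOBW with a known horizon;
- $B$ for BOBW together with robustness to corruption.

Our results are asymptotic. The lower-order terms depend on the game and on $\nu$, so the earlier bounds may be better for short horizons. We also make no claim of computational efficiency. Further related work is discussed in Appendix A.

## 2 Preliminaries

**Notation.** Let $\mathcal P_d$ be the probability simplex and $\ell_a$ the $a$-th row of $\mathcal L$. For $\mu\in\mathcal P_d$, let $\mu^c$ be the law of $\Phi_{cx}$ when $x\sim\mu$, and let $\Delta_c(\mu)=\ell_c^\top\mu-\min_b\ell_b^\top\mu$. The letter $K$ denotes a positive constant that may change from line to line. It never depends on $T$, $C$ or $\varepsilon$. In adversarial bounds it depends only on the game.

### 2.1 Basic Concepts in Partial Monitoring

The cell of action $a$ is $\mathcal C_a=\{\mu:\Delta_a(\mu)=0\}$. Let $\Pi$ be the set of *Pareto optimal* actions, those with $\dim\mathcal C_a=d-1$. Two such actions are *neighbors* if their cells meet in dimension $d-2$. We write $N(a)$ for the set of neighbors of $a$.

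The game is *globally observable* if some $G:[k]\times\Sigma\to\mathbb R^k$ satisfies
$$\sum_c\big(G(c,\Phi_{cx})_a-G(c,\Phi_{cx})_b\big)=\mathcal L_{ax}-\mathcal L_{bx}\qquad(a,b\in\Pi,\ x\in[d]).\tag{1}$$
Put $c_{\mathcal G}=\max\{1,k\|G\|_\infty\}$. The game is *locally observable* if, for all neighbors $a,b$, there are functions $u,v$ with $\mathcal L_{bx}-\mathcal L_{ax}=u(\Phi_{bx})-v(\Phi_{ax})$ for all $x$.

Like Tsuchiya et al. (2024), we assume that the game is globally observable, has distinct rows $\ell_a$, and is non-degenerate, meaning that $\mathcal C_a=\emptyset$ for $a\notin\Pi$. We exclude the trivial case $|\Pi|=1$.

For each $b\in\Pi$, fix a distribution $\mu_b$ under which $b$ is uniquely optimal. The maximum in $\mathsf{Reg}_T$ is always attained in $\Pi$, at an action that is optimal for the expected empirical distribution of the outcomes.

We use one result from the literature: $R_n^*=\Theta(n^\kappa)$. The upper bound is that of Lattimore and Szepesvári (2020). Their proof bounds $\mathsf{Reg}_n(b)$ for each fixed $b\in\Pi$, so it covers pseudo-regret against adaptive adversaries.

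**Lemma 1.**

(i) For $a\in\Pi$, we have $\mathcal C_a=\{\mu:(\ell_a-\ell_b)^\top\mu\le0\text{ for all }b\in N(a)\}$. Moreover, there is a game-dependent $\Lambda$ such that, for every $c\in[k]$, the coordinatewise inequality $\ell_a-\ell_c\le\sum_{b\in N(a)}\xi_b(\ell_a-\ell_b)$ holds for some $\xi\ge0$ with $\sum_b\xi_b\le\Lambda$.

(ii) Run a minimax policy for horizon $n$ on adaptively selected rounds, possibly stopping early. If each round is selected before the policy draws its action, then its expected regret on those rounds against any $b\in\Pi$ is at most $R_n^*$.

*Proof.* (i) A facet of $\mathcal C_a$ that is not contained in the boundary of $\mathcal P_d$ is covered by the other Pareto cells. One of them meets it in dimension $d-2$, so the facet lies in the hyperplane defined by a neighbor. This proves the first claim. The second follows by linear programming duality, since $(\ell_a-\ell_c)^\top\mu\le0$ on $\mathcal C_a$.

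(ii) Complete the run with i.i.d. outcomes from $\mu_b$. The policy then faces a randomized adaptive adversary for $n$ rounds, and the added rounds have nonnegative expected regret against $b$. ∎

**Remark 1.** Tsuchiya et al. (2024) measure corruption by $\mathbb E\sum_t\|\mathcal Le_{x_t}-\mathcal Le_{x'_t}\|_\infty$, which is at most our $C$. The two measures agree up to a game-dependent factor when $\mathcal L$ has distinct columns. Otherwise their measure lets the adversary change feedback for free, and our upper bound under corruption does not cover that possibility.

### 2.2 The Stochastic Constant

Let $a$ be the unique optimal action for $\nu$. The class $[\nu]=\{\mu:\mu^c=\nu^c\text{ for all }c\}$ consists of the distributions that no learner can distinguish from $\nu$. By (1), they all have optimal action $a$ and the same gaps on $\Pi$. We say that *the gaps are identifiable* if every $\Delta_c$ is constant on $[\nu]$. This holds, for example, when $\Pi=[k]$.

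For $b\in N(a)$, let $\mathrm{Alt}_b=\{\mu:\mu^a=\nu^a,\ (\ell_b-\ell_a)^\top\mu\le0\}$. For nonempty $S\subseteq N(a)$, define
$$D_S(\nu)=\inf_{\alpha>0}\Big\{\max_{\nu'\in[\nu]}\sum_{c\ne a}\alpha_c\Delta_c(\nu')\ :\ \sum_{c\ne a}\alpha_c\mathrm{KL}(\nu^c,\mu^c)\ge1\ \text{ for all }\mu\in\bigcup_{b\in S}\mathrm{Alt}_b\Big\}.$$
This is finite because the compact sets $\mathrm{Alt}_b$ are disjoint from $[\nu]$. Put $D(\nu)=D_{N(a)}(\nu)$. With identifiable gaps, $D(\nu)$ is the constant of Komiyama et al. (2015).

## 3 Exploration by Betting

This section defines $B(\nu)$ and compares it with $D(\nu)$.

### 3.1 Bets and the Robust Constant

A learner that keeps playing a good action builds up a lead over the other actions. It may treat that lead as credit and explore at a rate inversely proportional to the credit. The following definition describes the updates of the credit that no adversary can exploit.

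**Definition 2.** A *bet* $\tau$ on $a\in\Pi$ of length $h$ consists of:

- a policy for $h$ rounds;
- stakes $\eta_i\ge0$, where $\eta_i$ is a function of the first $i-1$ action–symbol pairs;
- a payoff $M>0$, which is a function of all $h$ pairs.

For every adaptive adversary and every $b\in N(a)$, these must satisfy
$$\mathbb E\Big[M+\sum_{i=1}^h\eta_i(\mathcal L_{ax_i}-\mathcal L_{bx_i})\Big]\le1.\tag{2}$$
Under i.i.d. outcomes from $\mu$, the *cost* of $\tau$ is $c_\mu(\tau)=\mathbb E_\mu\sum_i\Delta_{A_i}(\mu)$ and its *growth* is $g_\mu(\tau)=\mathbb E_\mu\log M$. We define
$$B(\nu)=\inf\Big\{\frac{\max_{\mu\in[\nu]}c_\mu(\tau)}{g_\nu(\tau)}\ :\ \tau\text{ is a bet on }a^*,\ g_\nu(\tau)>0\Big\}.$$

Thus $B(\nu)$ is the least exploration cost per unit of logarithmic growth of the credit. Cost and growth are continuous in $\mu$, and growth is constant on $[\nu]$.

**Lemma 3.** (i) Two bets on $a$ can be concatenated so that their costs add and their growths add. (ii) A procedure that satisfies (2) using additional finitely-valued private randomness can be replaced by a bet with the same cost and no smaller growth.

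*Proof.* (i) Multiply the stakes and payoff of the second bet by the payoff of the first. Apply (2) conditionally to the second bet, and then to the first.

(ii) Given the actions and outcomes, the conditional law of the private randomness depends only on the action–symbol history. Replace the action probabilities, stakes and payoff by their conditional expectations given that history. This preserves (2) and the cost. By Jensen's inequality it does not decrease the growth. ∎

### 3.2 Comparison with the Stochastic Constant

Likelihood ratios give one-round bets against a single neighbor.

**Lemma 4.** Let $a=a^*$, let $\emptyset\neq S\subseteq N(a)$, and let $\delta>0$. There are $\pi\in\mathcal P_k$, functions $M_b:[k]\times\Sigma\to(0,\infty)$, and stakes $\eta_b>0$ such that, for every $b\in S$,
$$\sum_c\pi_cM_b(c,\Phi_{cx})+\eta_b(\mathcal L_{ax}-\mathcal L_{bx})\le1\quad\text{for all }x.\tag{3}$$
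Moreover, with the action drawn from $\pi$, the growth $g_b=\mathbb E_\nu\log M_b$ is positive and satisfies
$$\max_{\mu\in[\nu]}\sum_c\pi_c\Delta_c(\mu)\le(D_S(\nu)+\delta)\,g_b.$$

In Lemma 4 each neighbor has its own stake and payoff, whereas Definition 2 requires common ones. This difference can be costly.

**Proposition 5.**

(i) $D(\nu)\le B(\nu)\le\sum_{b\in N(a^*)}D_{\{b\}}(\nu)$.

(ii) In locally observable games, $D_{\{b\}}(\nu)\le2m^2/\Delta_b$.

(iii) For each $n\ge16$, there is a non-degenerate locally observable game with $n+1$ actions and a distribution $\nu$ with $D(\nu)\le5$ and $B(\nu)\ge\frac19\lfloor\frac14\log_2n\rfloor$.

Both results are proved in Appendix B. Part (i) gives $B=D$ when $a^*$ has a single neighbor. It also gives $B=D$ when the constraints defining $D$ decouple, as they do in Bernoulli bandits.

## 4 Locally and Globally Observable Games

This section turns bets into an algorithm for both classes of games.

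### 4.1 Proposed Algorithm

The parameters are $T\ge16$, $\gamma\in[0,\kappa]$ and $\varepsilon\in[1/\log T,1]$. The algorithm keeps a credit $W_a$ for each $a\in\Pi$ and runs at most $J=\lceil\sqrt{\varepsilon T^\kappa}\rceil$ stages. Stage $j$ has a candidate action $a_j\in\Pi$. A *base learner* runs minimax policies with horizons $1,2,4,\dots$ on the rounds handed to it.

**Probes.** Let $\lambda_j=j^{2/\kappa-2}$. In stage $j$, a call $\mathrm{Probe}(\pi,s)$ sets $\bar s=\max\{s,\lambda_j\}$. In each round it tosses a fresh three-sided coin and does one of the following.

- *Exploitation round*, with probability $s/(1+\bar s)$: play $a_j$.
- *Base round*, with probability $(\bar s-s)/(1+\bar s)$: let the base learner play.
- *Probe round*, with probability $1/(1+\bar s)$: play $A\sim\pi$ and return the action and its symbol.

To *execute* a bet on $a_j$ when $W_{a_j}=W$, implement its $i$-th round by calling Probe with the bet's action distribution and $s=W\eta_i$. At the end, set $W_{a_j}\leftarrow WM$.

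**Statistics.** Let $P_\mu(c,\sigma)=\mu^c(\sigma)/k$. Given $n$ action–symbol pairs obtained with uniformly random actions, let $\hat P$ be their empirical law, and define
$$Y=\sum_{c,\sigma}\hat P(c,\sigma)\,kG(c,\sigma),\qquad U=\{\mu:\|\hat P-P_\mu\|_1\le n^{-1/3}\}.$$
The *leader* is a minimizer of $Y_b$ over $b\in\Pi$.

**Algorithm 1.** Set every credit to $1$ and choose any $a_1\in\Pi$. If $\gamma>0$, run the screening step described below. Then, for $j=1,\dots,J$, perform the following two steps.

1. **Survey.** Execute the bet of length $j$ with uniform actions, stakes $1/(4c_{\mathcal G}j)$, and payoff
$$1+\frac{\min_{b\in N(a_j)}(Y_b-Y_{a_j})}{4c_{\mathcal G}}\in\Big[\frac12,\frac32\Big].$$
Let $a_{j+1}$ be the leader and $U_j$ the set $U$ computed from these $j$ probes.

2. **Investment.** Let $\mathcal T_j$ be the set of bets on $a_j$ with length at most $\sqrt j$, with $|\log M|\le\sqrt j$, and with $\min_{\mu\in U_j}g_\mu\ge1$. Skip this step unless $j\ge2$, $a_{j+1}=a_j$, $W_{a_j}\ge j^9$, and both $U_j$ and $\mathcal T_j$ are nonempty.

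   Choose $\tau_j\in\mathcal T_j$ that minimizes $\max_{\mu\in U_j}c_\mu/\min_{\mu\in U_j}g_\mu$ to within $1/j$. Its $\lfloor j^{3/2}\rfloor$-fold concatenation has some length $h\le j^2$, stakes $\eta_i$ and payoff $M$. Execute the bet with the same policy and with
$$\text{stakes }\ \frac{\eta_i+1/h}{4j},\qquad\text{payoff }\ 1-\frac1{2j}+\frac M{4j}.$$

If rounds remain after stage $J$, *switch* to a fresh minimax policy for horizon $T$.

The survey satisfies (2) by (1). The investment satisfies (2) because the added stakes sum to $1/(4j)$. Every call in an investment has $s\ge j^6/4\ge\lambda_j$, so investments contain no base rounds. No stage divides a credit by more than $4$.

**Screening.** Let $L=\log\log T$. Play $\lceil\sqrt{\log T}\rceil$ uniformly random actions, and compute the leader $\hat a$ and the set $U$. Consider the systems $(\pi,(M_b,\eta_b)_{b\in N(\hat a)})$ with $\eta_b\ge0$ that satisfy (3) for $a=\hat a$ and for which
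$$|\log M_b|\le L,\qquad \hat g:=\min_{b,\ \mu\in U}\mathbb E_\mu\log M_b\ge1/L.$$
If $U$ is empty or there is no such system, screening ends. Otherwise, choose a system that minimizes $\max_{\mu\in U}\sum_c\pi_c\Delta_c(\mu)/\hat g$ to within $1/L$. Play $\pi$ for $\lceil(1+1/L)\gamma\log T/\hat g\rceil$ rounds. If the product of the observed values of $M_b$ is at least $T^\gamma$ for every $b$, then *accept* $\hat a$ and set $W_{\hat a}=\max\{1,\varepsilon T^\gamma\}$.

### 4.2 Regret Bounds and Analysis

**Theorem 6.** Algorithm 1 has the following guarantees.

(a) In adversarial environments, $\mathsf{Reg}_T\le R_T^*+K\varepsilon T^\kappa$.

(b) In stochastic environments, $\mathsf{Reg}_T\le\big(\gamma D(\nu)+(1-\gamma)B(\nu)+o(1)\big)\log T$.

(c) In corrupted environments, if $\gamma=0$, then for every $\delta>0$,
$$\mathsf{Reg}_T\le(B(\nu)+\delta)\log T+K(1+C^\kappa/\varepsilon).$$
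If $\gamma>0$, then $\mathsf{Reg}_T\le K(T^\gamma+C^\kappa/\varepsilon)$. In this part, $K$ depends on $\mathcal G,\nu,\gamma,\delta$.

Let $I$ be the number of stages started within the horizon, and let $W_a(j)$ be the credit of $a$ at the start of stage $j$. In the analysis we let the last stage finish after round $T$, with outcomes of our choosing.

Consider one call to Probe, with probe round $t^\circ$. Let $f_t$ be any bounded quantity determined before the coin of round $t$, such as a function of $x_t$. Conditionally on the past at the start of the call,
$$\mathbb E\!\!\sum_{t\text{ exploitation}}\!\!f_t=s\,\mathbb Ef_{t^\circ},\qquad\mathbb E\sum_{t\text{ base}}f_t=(\bar s-s)\,\mathbb Ef_{t^\circ},\qquad\mathbb E\sum_tf_t=(1+\bar s)\,\mathbb Ef_{t^\circ}.\tag{4}$$
Indeed, the expected sum over rounds of a given type equals the probability of that type times $\mathbb E\sum_tf_t$.

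The next two lemmas concern the rounds after screening, and they hold conditionally on its result.

**Lemma 7.** In every environment, the following hold for all $a,b\in\Pi$.

(i) The exploitation rounds with candidate $a$ have expected regret at most $\Lambda W_a(1)$ against $b$.

(ii) $\mathbb EW_a(I)\le8T$.

(iii) If $N_{\rm base}$ is the number of base rounds, their expected regret against $b$ is at most $K(\mathbb EN_{\rm base})^\kappa$.

*Proof.* Fix $b'\in N(a)$ and finish the last stage with i.i.d. outcomes from $\mu_{b'}$. The outcome of each probe round is fixed before its action is drawn. Hence every executed bet faces a randomized adaptive adversary. By (2) and (4), a bet on $a$ that changes the credit from $W$ to $W'$ satisfies, conditionally on its start,
$$\mathbb E\Big[W'+\sum_{t\text{ exploitation}}(\mathcal L_{ax_t}-\mathcal L_{b'x_t})\Big]\le W.$$
Sum this over all executed bets on $a$. The rounds after $T$ contribute a nonnegative expectation, so
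$$\mathbb EW_a^{\rm final}+\mathbb E\sum_{t\le T\text{ exploiting }a}(\mathcal L_{ax_t}-\mathcal L_{b'x_t})\le W_a(1).$$
Lemma 1(i) now gives (i). The same display gives $\mathbb EW_a^{\rm final}\le W_a(1)+T\le2T$. Part (ii) follows because $W_a(I)\le4W_a^{\rm final}$ and $W_a(I)$ does not depend on how the last stage is finished.

For (iii), the base epoch with horizon $2^r$ starts only if $N_{\rm base}\ge2^r$. By Lemma 1(ii), the regret is at most $\sum_r\Pr(N_{\rm base}\ge2^r)R^*_{2^r}\le K\,\mathbb EN_{\rm base}^\kappa$. Jensen's inequality finishes the proof. ∎

**Lemma 8.** In a corrupted environment, for every $\delta>0$, the expected regret against $a^*$ after screening is at most
$$(B(\nu)+\delta)\log\frac T{W_{a^*}(1)}+\Lambda\sum_{a\ne a^*}W_a(1)+K(1+C^\kappa/\varepsilon),$$
where $K$ depends only on $\mathcal G,\nu,\delta$.

The proof is in Appendix C. Surveys move the credit of $a^*$ upward unless a constant fraction of their probes is corrupted. Once the credit is large, corrupting a probe is expensive. Investments then raise $\log W_{a^*}$ at cost close to $B(\nu)$ per unit, and Lemma 7(ii) limits the total growth.

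*Proof of Theorem 6.* (a) We bound each contribution to the regret against $b\in\Pi$.

- Screening takes at most $K\log T\log\log T$ rounds.
- Exploitation contributes at most $\Lambda(k+\varepsilon T^\gamma)$, by Lemma 7(i).
- Surveys contain at most $J^2$ probes.
- Investments with $j\le T^{1/9}$ contain at most $T^{1/3}$ probes. In later investments, a round is a probe with probability at most $4T^{-2/3}$. These add at most $4T^{1/3}$ probes in expectation.
- By (4), $\mathbb EN_{\rm base}\le\sum_{j\le J}j\lambda_j\le J^{2/\kappa}$. Hence base rounds contribute at most $KJ^2$.
- The rounds after the switch contribute at most $R_T^*$, by Lemma 1(ii).

Each term except the last is at most $K\varepsilon T^\kappa$.

(c) Lemma 8 gives the stated bounds for $\mathsf{Reg}_T(a^*)$. When $\gamma>0$, we average over the screening result, using $W_a(1)\le T^\gamma$ and the concavity of $C\mapsto C^\kappa$. For $c\ne a^*$ we have $\mathsf{Reg}_T(c)\le\mathsf{Reg}_T(a^*)+2C-T\Delta_c$. Therefore either $\mathsf{Reg}_T=\mathsf{Reg}_T(a^*)$ or $T\le KC$. In the second case, (a) gives $\mathsf{Reg}_T\le KC^\kappa$.

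(b) For $\gamma=0$, use (c) with $C=0$. Now let $\gamma>0$.

If $\hat a\ne a^*$, Lemma 1(i) provides $b\in N(\hat a)$ with $(\ell_{\hat a}-\ell_b)^\top\nu>0$. Then (3) gives $\mathbb E_\nu M_b\le1$. By Markov's inequality, $\hat a$ is accepted with probability at most $T^{-\gamma}$. Hence $\mathbb E\sum_{a\ne a^*}W_a(1)\le k+1$.

By Hoeffding's inequality, $\Pr(\nu\notin U)=o(1/L)$. Screening takes $O(L\log T)$ rounds, so this event contributes $o(\log T)$.

On the event $\nu\in U$, the set $U$ lies in a neighborhood of $[\nu]$ that shrinks as $T$ grows. Fix $\delta>0$. For large $T$ we then have $\hat a=a^*$. By Lemma 4 with $S=N(a^*)$ and continuity, the chosen system has ratio at most $D(\nu)+\delta$. Screening therefore costs at most $(D(\nu)+\delta+o(1))\gamma\log T$.

On the same event, each sum of the values $\log M_b$ has mean at least $(1+1/L)\gamma\log T$ and variance $O(L^3\log T)$. By Chebyshev's inequality, $a^*$ is accepted with probability $1-o(1)$. Since $\varepsilon\ge1/\log T$, we obtain $\mathbb E\log(T/W_{a^*}(1))\le(1-\gamma+o(1))\log T$. Apply Lemma 8 and let $\delta\to0$. ∎

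## 5 Lower Bounds

This section shows that the constant in Theorem 6(b) is optimal.

**Definition 9.** A family of policies indexed by $T$ is *$\gamma$-robust* if there is $\beta\in(0,1)$ with the following property. For every $\mu$ with a unique optimal action, the stochastic regret is at most $T^{o(1)}$, and the regret under any corruption of level $C$ is at most $T^{o(1)}(T^\gamma+C^\beta)$. The $o(1)$ terms may depend on $\mu$.

Algorithm 1 is $\gamma$-robust. The algorithms of Tsuchiya et al. (2023, 2024) are $0$-robust. Any family with stochastic regret $T^{o(1)}$ and adversarial regret $T^{\kappa+o(1)}$ is $\kappa$-robust.

For $a=a^*$ and $b\in N(a)$, let $\phi_b(\sigma)=\min\{\mathcal L_{bx}-\mathcal L_{ax}:\Phi_{ax}=\sigma\}$, and put
$$\psi_b=\mathbb E_{x\sim\nu}\,\phi_b(\Phi_{ax})=\min\{(\ell_b-\ell_a)^\top\mu:\mu^a=\nu^a\}.$$
We call $\nu$ *generic* if the mean losses $\ell_c^\top\nu$ are distinct and every $\psi_b$ is nonzero. Each $\psi_b$ is a nonzero linear function of $\nu$, because $\phi_b$ takes a negative value. So genericity excludes only finitely many hyperplanes.

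**Theorem 10.** Let $\gamma\in[0,\kappa]$, and let $\nu$ be generic with identifiable gaps. Under $\nu$, every $\gamma$-robust family satisfies
$$\liminf_{T\to\infty}\frac{\mathsf{Reg}_T}{\log T}\ge\gamma D(\nu)+(1-\gamma)B(\nu).$$
For $\gamma=0$, identifiability can be dropped if $\mathsf{Reg}_T$ is replaced by its maximum over $[\nu]$.

*Proof.* Write $a=a^*$. We regard the policy as a map from action–symbol histories to action distributions.

**Step 1. Regret on prefixes.** For $b\in\Pi$, any adaptive adversary, and any stopping time $\varsigma\le n\le T$,
$$\mathbb E\sum_{t\le\varsigma}(\mathcal L_{A_tx_t}-\mathcal L_{bx_t})\le T^{o(1)}(T^\gamma+n^\beta).\tag{5}$$
To see this, view the first $\varsigma$ outcomes as a corruption of $\mu_b$ of level at most $n$. The later rounds add nonnegative expected regret against $b$.

**Step 2. Extracting a bet.** Fix $s\in(\gamma,1]$. Put $s'=\max\{\gamma,\beta s\}$, $n=\lfloor T^s\rfloor$ and $n'=\lfloor T^{s'}\rfloor$. Choose $q=T^{o(1)}$ with $q\to\infty$ such that the right side of (5) is at most $qn'$ and the expected number of plays other than $a$ under $\nu$ is at most $q$. Let $v=\lfloor n/q^3\rfloor$, and take $T$ large.

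Call a history *quiet* if, continuing from it under $\nu$, the policy plays only $a$ in the next $v$ rounds with probability at least $1-1/q$. There are at least $q^3/3$ disjoint windows of length $v$ between rounds $n/2$ and $n$. One of them, $(t_0,t_0+v]$, contains at most $3/q^2$ plays other than $a$ in expectation. By Markov's inequality, the history at $t_0$ is quiet with probability at least $1-3/q$ under $\nu$.

Consider the following procedure. Privately simulate the first $n'$ rounds of the policy under $\nu$, and then run its rounds $n'+1,\dots,t_0$ on real outcomes. For each $b$ with $\psi_b>0$, let $S_b$ be the running sum of $\phi_b$ over the symbols from real plays of $a$. Abort as soon as there have been more than $q^2$ real plays other than $a$, or as soon as some $S_b$ falls below $-q$. After aborting, play only $a$.

Let $\varsigma\le t_0$ be the last round in which the policy is followed. Let $E$ be the event that the procedure does not abort, the history at $t_0$ is quiet, and every $S_b$ ends at $v$ or above. Set $\psi=\min_b|\psi_b|/2$ and $w=4q^2n'$. We claim that, for every adversary and every $b\in N(a)$,
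$$\mathbb E\Big[\psi v\,\mathbf 1_E+\sum_{n'<t\le\varsigma}(\mathcal L_{ax_t}-\mathcal L_{bx_t})\Big]\le w.\tag{6}$$

If $\psi_b>0$, the sum is at most $-S_b+q^2+1$. We always have $S_b\ge-q-1$, and $S_b\ge v$ on $E$. So (6) holds pathwise.

If $\psi_b<0$, choose $\mu$ with $\mu^a=\nu^a$ and $(\ell_a-\ell_b)^\top\mu=|\psi_b|$. Apply (5) to the adversary that plays $\nu$ for $n'$ rounds, follows the given adversary until $\varsigma$, and, on $E$, plays $\mu$ for $v$ more rounds. The probability of playing only $a$ in these last rounds is the same under $\mu$ and $\nu$. On $E$ they therefore add conditional expected regret at least $v(|\psi_b|-2/q)\ge\psi v$. The first $n'$ rounds contribute at least $-n'$. Replacing $A_t$ by $a$ in the middle rounds changes the sum by at most $q^2+1$. Hence the left side of (6) is at most $qn'+n'+q^2+1\le w$.

Give the procedure stakes $1/(2w)$ until $\varsigma$ and zero afterwards, with payoff $\frac12+\frac{\psi v}{2w}\mathbf 1_E$. By (6), it satisfies (2).

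Under $\nu$, each $S_b$ is a random walk with positive drift, indexed by the plays of $a$. Also $v=o(n)$, and more than $q^2$ other plays occur with probability at most $1/q$. The strong law of large numbers thus gives $\Pr_\nu(E)\to1$. By Lemma 3(ii), we obtain a bet with growth at least
$$\Pr\nolimits_\nu(E)\log(\psi v/w)-\log2=(s-s'-o(1))\log T.$$
Under each member of $[\nu]$, its cost is at most the regret of the policy in rounds $(n',n]$.

**Step 3. Combining the scales.** Apply Step 2 along the sequence $s_0=1$, $s_{r+1}=\max\{\gamma,\beta s_r\}$, and concatenate the resulting bets. If $\gamma>0$, the sequence reaches $\gamma$ in finitely many steps. If $\gamma=0$, stop at an arbitrarily small $s_r$. By the definition of $B$, the regret after round $\lfloor T^\gamma\rfloor$, maximized over $[\nu]$, is at least $(1-\gamma-o(1))B(\nu)\log T$. This proves the case $\gamma=0$.

**Step 4. The initial rounds.** Let $\gamma>0$ and $n=\lfloor T^\gamma\rfloor$, and let $N_c$ count the plays of $c$ up to round $n$. We show that these rounds cost at least $(D(\nu)-o(1))\log n$, by the usual change of measure. It suffices to consider subsequences along which $\mathbb E_\nu N_c/\log n\to\alpha_c<\infty$ for all $c\ne a$.

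Suppose that $\mu^a=\nu^a$ and that $\mu$ has a unique optimal action different from $a$. The event $\{N_a\ge n/2\}$ has probability $1-o(1)$ under $\nu$ and at most $n^{-1+o(1)}$ under $\mu$. By the data processing inequality, for every $\delta>0$,
$$\sum_{c\ne a}(\alpha_c+\delta)\,\mathrm{KL}(\nu^c,\mu^c)\ge1.\tag{7}$$

Now take any $\mu\in\mathrm{Alt}_b$. Then $\psi_b<0$ by genericity. Mix a minimizer in the definition of $\psi_b$ with a small multiple of $\nu$. This gives $\mu'$ with $\mu'^a=\nu^a$, with distinct mean losses, and with $(\ell_b-\ell_a)^\top\mu'<0$. Inequality (7) applies to $(1-u)\mu+u\mu'$ for all but finitely many $u\in(0,1)$. Each divergence for this mixture exceeds that for $\mu$ by at most $-\log(1-u)$. Letting $u\to0$ shows that (7) holds for $\mu$.

Thus $\alpha+\delta$ is feasible in the definition of $D(\nu)$, and $\sum_c\alpha_c\Delta_c\ge D(\nu)$. Adding the bound of Step 3 completes the proof. ∎

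**Remark 2.** The argument of Step 1 also shows that the order $C^\kappa$ is necessary. For every policy and every integer $C\le T$, some $\mu_b$ with at most $C$ corrupted rounds forces regret at least $R_C^*=\Omega(C^\kappa)$.

## 6 Concluding Remarks

We have determined the exact trade-off between logarithmic regret and robustness for generic PM instances with identifiable gaps. Every point of this trade-off is compatible with asymptotically minimax adversarial regret. The adversarial policy is used only through its worst-case guarantee.

Two questions remain. The constant $B(\nu)$ is an infimum over bets of all lengths, and we do not know a closed form for it in general. It is also open whether an efficient algorithm can attain it with lower-order terms polynomial in $k$, $m$ and $1/\Delta_{\min}$.

## Appendix A: Additional Related Work

**Best-of-both-worlds guarantees.** The BOBW problem originates with Bubeck and Slivkins (2012). The idea of using accumulated negative pseudo-regret to pay for sparse monitoring appears in Auer and Chiang (2016). Dann et al. (2023) also organize a reduction around a candidate action, but they require a stability property of the base algorithm and lose constant factors. Masoudian and Seldin (2021) and Ito (2021) refine the dependence on corruption. Our survey estimator is the standard one for random exploration in PM (Cesa-Bianchi et al., 2006).

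**Instance optimality and betting.** The constant $D$ and Step 4 of Theorem 10 follow Graves and Lai (1997) and Komiyama et al. (2015). Lee et al. (2021) combine adversarial robustness in linear bandits with instance optimality up to an extra logarithmic factor. Recent bandit papers study exact constants under corruption (arXiv:2612.50118) and through e-values (arXiv:2612.15875). The criterion of logarithmic growth is due to Kelly (1956). The likelihood ratio in Lemma 4 is the reverse information projection construction of Grünwald et al. (2024), and our stake is its Lagrange multiplier.

## Appendix B: Deferred Proofs for Exploration by Betting (Section 3)

### B.1 Proof of Lemma 4

Take a feasible $\alpha>0$ with objective value less than $D_S(\nu)+\delta$. For small $u>0$, set $\pi_c=u\alpha_c$ for $c\ne a$, so that $\pi_a\ge1/2$. Let $Q_\mu(c,\sigma)=\pi_c\mu^c(\sigma)$. Then
$$\frac{\mathrm{KL}(Q_\nu,Q_\mu)}u\ge\frac{\mathrm{KL}(\nu^a,\mu^a)}{2u}+\sum_{c\ne a}\alpha_c\mathrm{KL}(\nu^c,\mu^c).$$

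Let $H_b=\{\mu:(\ell_b-\ell_a)^\top\mu\le0\}$. By compactness and lower semicontinuity, the minimum of the left side over $H_b$ has limit inferior at least $1$ as $u\to0$. For each $u$ this minimum is finite, since $H_b\supseteq\mathcal C_b$ contains a distribution of full support.

Let $\mu^\star$ attain the minimum. Set $M_b=Q_\nu/Q_{\mu^\star}$ on the support of $Q_\nu$, and $M_b=0$ elsewhere. Then $\mathbb E_\nu\log M_b\ge(1-o(1))u$.

Differentiating the divergence at $\mu^\star$ in the direction of any $\mu\in H_b$ gives $\mathbb E_\mu M_b\le1$. Linear programming duality then gives $\eta_b\ge0$ satisfying (3).

Fix $u$ small. To make the payoff positive, replace $(M_b,\eta_b)$ by $((1-z)M_b+z,\ (1-z)\eta_b)$. This preserves (3) and lowers the growth by at most $-\log(1-z)$. For small $z>0$, the cost bound follows. Finally, $\eta_b=0$ would imply $g_b\le0$ by Jensen's inequality, so $\eta_b>0$. ∎

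### B.2 Proof of Proposition 5

**(i), lower bound.** Let $\tau$ be a bet on $a=a^*$ with positive growth, and let $N_c$ count its plays of $c$. For $\mu\in\mathrm{Alt}_b$, inequality (2) gives $\mathbb E_\mu M\le1$. The variational formula and the chain rule for relative entropy yield
$$g_\nu(\tau)\le\sum_{c\ne a}\mathbb E_\nu[N_c]\,\mathrm{KL}(\nu^c,\mu^c).$$
So $\alpha_c=\mathbb E_\nu N_c/g_\nu(\tau)+\delta$ is feasible for every $\delta>0$. Hence $D\le B$.

**(i), upper bound.** For each $b\in N(a)$, take $(\pi^b,M_b,\eta_b)$ from Lemma 4 with $S=\{b\}$. Fix a large integer $L$, and put $h=L^2$ and $A=1+h\max_b\eta_b$. Keep accounts $V_b$, all starting at $1$. An account is *open* until it first reaches $Ae^L$, and *closed* afterwards.

While $\min_bV_b<e^L$, and for at most $h$ rounds, do the following.

1. Use the stake $\eta=\big(\sum_{b\text{ open}}1/(\eta_bV_b)\big)^{-1}$, and subtract $\eta$ from every closed account.
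2. Choose an open $b$ with probability $\eta/(\eta_bV_b)$. Play $\pi^b$ and multiply $V_b$ by the observed value of $M_b$.

In any remaining rounds, play $a$ with zero stake.

By induction, closed accounts stay at least $e^L$. Indeed, the smallest account is then open, so $\eta\le e^L\max_b\eta_b$ in each of the at most $h$ rounds.

By (3), $V_b+\sum_i\eta^{(i)}(\mathcal L_{ax_i}-\mathcal L_{bx_i})$ is a supermartingale for every $b$, where $\eta^{(i)}$ is the stake in round $i$. Halving the stakes and paying $(1+\min_bV_b)/2$ therefore gives a procedure that satisfies (2).

Under any member of $[\nu]$, the factors applied to account $b$ are i.i.d. with mean logarithm $g_b$. By Wald's identity, $b$ is chosen at most $(L+O(\log L))/g_b$ times in expectation. The cost is thus at most $(L+O(\log L))\sum_b(D_{\{b\}}+\delta)$.

By Markov's inequality, all accounts reach $e^L$ within $L^2$ rounds with probability $1-O(1/L)$. So the growth is at least $L-O(1)$. Apply Lemma 3(ii), let $L\to\infty$, and then let $\delta\to0$.

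**(ii).** Write $\mathcal L_{bx}-\mathcal L_{ax}=u(\Phi_{bx})-v(\Phi_{ax})$. Form the bipartite graph that joins $\Phi_{ax}$ to $\Phi_{bx}$ for each $x$. It has at most $2m$ vertices, and the values of $u$ and $v$ at adjacent vertices differ by at most $1$. After a common shift on each connected component, $\|u\|_\infty\le m$. For $\mu\in\mathrm{Alt}_b$, Pinsker's inequality gives
$$\Delta_b\le(\ell_b-\ell_a)^\top(\nu-\mu)\le m\|\nu^b-\mu^b\|_1\le m\sqrt{2\,\mathrm{KL}(\nu^b,\mu^b)}.$$
So $\alpha_b=2m^2/\Delta_b^2$ is feasible, with the other coordinates arbitrarily small.

**(iii).** Take actions $0,\dots,n$ and outcomes $x\in\{0,1\}^n$. Action $0$ has loss $1/2$ and reveals nothing. Action $b\ge1$ has loss $x_b$ and reveals $x$. This game is non-degenerate and locally observable, with $N(0)=[n]$.

Let $\nu$ have independent coordinates with distinct means in $[2/3,3/4]$. This $\nu$ is generic and has identifiable gaps. Every alternative has divergence at least $1/18$, and every gap is at most $1/4$. Hence $D\le5$.

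Fix a bet on action $0$. For a history $H$, let $V_b(H)>0$ be the maximum over adversaries of
$$\mathbb E\Big[M+\sum_{i\text{ after }H}\eta_i(1/2-x_{ib})\ \Big|\ H\Big].$$
The average $\bar V$ of these values over $b$ is at most $1$ at the start, and it equals $M$ at the end.

Call a play of a nonzero action a *query*. Fix $H$ and outcomes $z_1,\dots,z_r$. Let the adversary play $z_i$ up to and including the $i$-th query after $H$. Let $H'$ be the history after $r$ queries, or at the end of the bet if that comes first. Let $S$ be the expected total stake between $H$ and $H'$. The definition of $V_b$ gives
$$\mathbb EV_b(H')\le V_b(H)+S/2\ \text{ for all }b,\qquad S/2\le V_b(H)\ \text{ if }z_{1b}=\dots=z_{rb}=0.$$
For a single query, $S$ does not depend on $z_1$, so $S/2\le\bar V(H)$. Iterating shows that $\mathbb E\bar V(H')\le2^r\bar V(H)$ for every choice of $z_1,\dots,z_r$.

Now let $r=\lfloor\frac14\log_2n\rfloor$ and draw the $z_i$ independently from $\nu$. Then $H'$ has the same law as under i.i.d. outcomes from $\nu$. At least $n/2$ coordinates satisfy $V_b(H)\le2\bar V(H)$. Except with probability $(1-4^{-r})^{n/2}\le2^{-r}$, one of them is zero in every $z_i$, in which case $\mathbb E\bar V(H')\le3\bar V(H)$. Altogether, $\mathbb E_\nu[\bar V(H')\mid H]\le4\bar V(H)$.

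Apply Jensen's inequality to successive blocks of $r$ queries. Each query costs at least $1/6$, so $g_\nu\le(1+6c_\nu/r)\log4$. Applying this to repeated concatenations of the bet removes the additive $1$. Hence $B\ge r/(6\log4)\ge r/9$. ∎

## Appendix C: Deferred Proof for the Regret Analysis (Lemma 8, Section 4)

Finish the last stage with uncorrupted outcomes from $\nu$. The added rounds have nonnegative conditional expected regret against $a^*$, so we may include them in upper bounds. Every event about stage $j$ below includes the requirement $j\le I$.

Let $C_j$ be the expected number of corrupted rounds in stage $j$, so that $\sum_jC_j\le C$. The coins of Probe are independent of the outcomes. Hence the *uncorrupted* outcomes at probe rounds are i.i.d. from $\nu$.

Write $B=B(\nu)$ and $\Delta=\min_{b\in\Pi\setminus\{a^*\}}\Delta_b$, and assume $\delta\le1/10$.

**Step 1. Surveys with large error.** Call stage $j$ *inaccurate* if its survey has $\|\hat P-P_\nu\|_1>\Delta/(4c_{\mathcal G})$. In any other stage, $Y_b-Y_{a^*}\ge\Delta/2$ for all $b\in\Pi\setminus\{a^*\}$, and therefore $a_{j+1}=a^*$.

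By (4), the survey of stage $j$ has at most $C_j/\lambda_j$ corrupted probes in expectation. Each of them moves $\hat P$ by at most $2/j$. Hoeffding's and Markov's inequalities bound the probability of inaccuracy by $Ke^{-j/K}+KC_j/(j\lambda_j)$. Thus
$$\mathbb E\sum_{j\text{ inaccurate}}j\lambda_j\le K(1+C).\tag{8}$$

**Step 2. Stages with a wrong candidate or little credit.** Let $u_j$ be the number of inaccurate stages before $j$, and let $\theta=\log(1+\Delta/(8c_{\mathcal G}))$.

If neither stage $i-1$ nor stage $i$ is inaccurate, then stage $i$ raises $\log W_{a^*}$ by at least $\theta-1/i$. No stage lowers it by more than $\log4$. Hence
$$\log W_{a^*}(j)\ge\theta j-K(1+u_j)-\log j.$$
So there are constants $\chi\in(0,1)$ and $j_0\ge2$ such that
$$j\ge j_0\ \text{ and }\ u_j<2\chi j\quad\Longrightarrow\quad W_{a^*}(j)\ge e^{\theta j/2}\ge4c_{\mathcal G}j^9.\tag{9}$$

Call stage $j$ *weak* if $a_j\ne a^*$ or $W_{a^*}(j)<4c_{\mathcal G}j^9$. For $j\ge j_0$, (9) implies
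$$\mathbf 1[j\text{ weak}]\le\mathbf 1[j-1\text{ inaccurate}]+\frac1{\chi j}\sum_{\chi j\le i<j}\mathbf 1[i\text{ inaccurate}].$$
Multiply by $j\lambda_j$ and sum over $j$. Each inaccurate stage $i$ receives total weight at most $Ki\lambda_i$. By (8), the sum $Z=\sum_{j\text{ weak}}j\lambda_j$ satisfies $\mathbb EZ\le K(1+C)$.

Base rounds occur only in the surveys of weak stages, so (4) gives $\mathbb EN_{\rm base}\le\mathbb EZ$. Splitting at $j=Z^{\kappa/2}$ shows that $\sum_{j\text{ weak}}j\le2Z^\kappa$. Therefore
$$(\mathbb EN_{\rm base})^\kappa+\mathbb E\sum_{j\text{ weak}}j\le K(1+C^\kappa).\tag{10}$$

**Step 3. Errors at large credit.** Call stage $j$ *spoiled* if $W_{a_j}(j)\ge j^9/2$ and, in addition, $\nu\notin U_j$ or one of its probes is corrupted.

When $W_{a_j}(j)\ge j^9/2$, every call in the stage has $s\ge j^6/K$. By (4) and Hoeffding's inequality,
$$\Pr(j\text{ spoiled})\le Ke^{-j^{1/3}/K}+KC_j/j^6.$$
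Use this bound for $j>(1+C)^{1/7}$ and the trivial bound $1$ otherwise. This gives
$$\sum_jj^2\Pr(j\text{ spoiled})\le K(1+C)^{3/7}\le K(1+C^\kappa).\tag{11}$$

**Step 4. Cost and growth of investments.** By Lemma 3(i), there is a bet $\tau^*$ on $a^*$ with $g_\nu(\tau^*)\ge2$ whose ratio in the definition of $B$ is less than $B+\delta/2$.

If $\nu\in U_j$, then $U_j\subseteq\{\mu:\|P_\mu-P_\nu\|_1\le2j^{-1/3}\}$. These compact sets decrease to $[\nu]$. By continuity, we may enlarge $j_0$ so that the following hold whenever $j\ge j_0$ and $\nu\in U_j$.

- The leader is $a_{j+1}=a^*$.
- If $a_j=a^*$, then $\tau^*\in\mathcal T_j$, and the chosen bet satisfies $g_\nu(\tau_j)\ge1$ and $c_\nu(\tau_j)\le(B+\delta)g_\nu(\tau_j)$.
- We have $j\le\delta\lfloor j^{3/2}\rfloor$.

Call stage $j$ *good* if $j\ge j_0$, $\nu\in U_j$, and the investment is executed. This event is determined before the investment starts, and it implies $a_j=a^*$. Every stage $j\ge j_0$ is weak, spoiled or good. Every investment with $j\ge j_0$ lies in a spoiled or good stage. Define
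$$\Gamma=\mathbb E\sum_{j\text{ good}}\lfloor j^{3/2}\rfloor g_\nu(\tau_j).$$

In a good stage, let $X_j$ be the logarithm of the payoff of the concatenated bet. Both $X_j$ and the regret of the investment's probes are at most $j^2$ in absolute value. Couple the investment with a run of the same bet on the uncorrupted outcomes. The two runs agree unless the stage is spoiled. By (11),
$$\mathbb E[\text{regret of all investment probes}]\le(B+\delta)\Gamma+K(1+C^\kappa),\tag{12}$$
$$\mathbb E\sum_{j\text{ good}}X_j\ge\Gamma-K(1+C^\kappa).\tag{13}$$
Let $Q=\sum_{j\le I}j$ be the number of survey probes. By (10), (11) and the choice of $j_0$,
$$\mathbb EQ\le\delta\Gamma+K(1+C^\kappa).\tag{14}$$

**Step 5. Bounding the total growth.** A good stage changes $\log W_{a^*}$ by at least $X_j-\log(8j)$. Any other stage changes it by at least $-\log4$. We have $\log(8j)\le3j$, and $X_I\le I^2\le2Q$ if stage $I$ is good. Hence
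$$\log W_{a^*}(I)\ge\log W_{a^*}(1)+\sum_{j\text{ good}}X_j-5Q.$$
Lemma 7(ii) and Jensen's inequality give $\mathbb E\log W_{a^*}(I)\le\log(8T)$. Together with (13) and (14), this yields
$$(1-5\delta)\Gamma\le\log\frac T{W_{a^*}(1)}+K(1+C^\kappa).\tag{15}$$

**Step 6. The switch.** We may assume $J\ge j_0$, since otherwise $T$ is bounded by a constant. A switch requires $I=J$. By (9), either $u_J\ge2\chi J$ or $W_{a^*}(I)\ge e^{\theta J/2}$. In the first case, the sum in (8) is at least $(\chi J)^{2/\kappa}$. Markov's inequality and Lemma 7(ii) give
$$\Pr(\text{switch})\le\frac{K(1+C)}{\varepsilon^{1/\kappa}T}+8Te^{-\theta J/2}.$$
Now use $\varepsilon\ge1/\log T$ and the inequality $\min\{1,x+y\}\le x+y^\kappa$ for $x,y\ge0$. The regret after the switch is at most
$$R_T^*\Pr(\text{switch})\le K(1+C^\kappa/\varepsilon).\tag{16}$$

**Step 7. Summing up.** Exploiting $a^*$ incurs no regret against $a^*$. Lemma 7(i) bounds the other exploitation rounds, and Lemma 7(iii) with (10) bounds the base rounds. Adding (12), (14) and (16), and then applying (15), bounds the regret by
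$$\frac{B+2\delta}{1-5\delta}\log\frac T{W_{a^*}(1)}+\Lambda\sum_{a\ne a^*}W_a(1)+K(1+C^\kappa/\varepsilon).$$
Since $\delta$ can be taken arbitrarily small, the lemma follows. ∎
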